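\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{thmstar}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Finite corners of Hua-Pickrell measures]{Finite corners and the ergodic decomposition of Hua-Pickrell measures: a sharp $N\log N$ threshold}
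\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ergodic components of a Hua-Pickrell probability measure with real parameter have infinite rank and no Gaussian factor, and their parameter $\gamma_1$ is the principal value sum of the asymptotic eigenvalues. We determine how much of this is forced by the law of the $N\times N$ corner, given up to $o(1)$ in total variation. Fix a parameter $s\in\C$ with $\Re s>-\frac12$, and fix $0\le g<2$ and $d\in\R$. Consider ergodic measures of rank at most $cN\log N$, with Gaussian parameter $g/(N\log N)$, whose $\gamma_1$ differs from the sum of the asymptotic eigenvalues by $d$. Some mixture of them reproduces the Hua-Pickrell corner if
\[
c>\frac12-\frac g4+\frac{g^2}{24}+\frac{d^2}{2-g},
\]
and under the opposite strict inequality every mixture is at distance $1-o(1)$ from it. The threshold for a Gaussian factor to escape detection is $2/(N\log N)$. The threshold for the rank is $\frac16N\log N$, and it is $\frac12N\log N$ when there is no Gaussian factor.
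\end{abstract}

\maketitle

\section{Introduction: main objects and results}

\subsection{Main objects}
The known theorems on the ergodic components of Hua-Pickrell measures use the whole infinite matrix. We ask what remains of them when only one corner is prescribed. We first prove a lower bound, valid for every unitarily invariant probability measure whose corner is close to the Hua-Pickrell one. We then construct examples showing that none of its leading constants can be improved.

\subsubsection{Hua-Pickrell measures}
Let $H$ be the space of infinite Hermitian matrices, on which $U(\infty)$ acts by conjugation, and let $X_N$ be the upper left $N\times N$ corner of $X\in H$. Throughout the paper
\[
s=a+ib,\qquad a>-\tfrac12,
\]
is fixed. The Hua-Pickrell measure $m^{(s)}$ is the invariant probability measure on $H$ under which the eigenvalues of $X_N$ have density
\[
\mathrm{const}\cdot\Delta(\lambda)^2\prod_{j=1}^Nw_N(\lambda_j),\qquad w_N(x)=(1+x^2)^{-a-N}e^{2b\arctan x},
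\]
where $\Delta$ is the Vandermonde determinant \cite{BO}. For $s=0$ the Cayley transform of $X_N$ is a Haar unitary matrix.

\subsubsection{Ergodic measures}
Let $\Omega$ be the set of triples $\omega=(\{x_\ell\},\gamma_1,\gamma_2)$, where $\{x_\ell\}$ is a square-summable multiset of non-zero reals (the asymptotic eigenvalues), $\gamma_1\in\R$ and $\gamma_2\ge0$. Put
\[
E_\omega(u)=e^{-\gamma_1u-\gamma_2u^2/2}\prod_\ell(1-x_\ell u)e^{x_\ell u}.
\]

\begin{thmstar}[Pickrell \cite{Pi}, Olshanski-Vershik \cite{OV}]
The ergodic invariant probability measures on $H$ are the measures $\eta_\omega$, $\omega\in\Omega$, determined by
\[
\int\exp\Big(\sum_{j\le N}u_jX_{jj}\Big)\,\eta_\omega(dX)=\prod_{j\le N}\frac1{E_\omega(u_j)},\qquad u_j\in i\R .
\]
\end{thmstar}

Every invariant probability measure is a mixture $m=\int\eta_\omega\,\M(d\omega)$ for a unique $\M$, its \emph{spectral measure} \cite{BO}. The \emph{rank} $\rk\omega$ is the number of the $x_\ell$. When it is finite, we call $d(\omega)=\gamma_1-\sum x_\ell$ the \emph{defect}. In that case $\eta_\omega$ is the law of
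\begin{equation}\label{model}
d(\omega)I+\sqrt{\gamma_2}\,\mathcal G+\sum_\ell x_\ell\,\xi_\ell\xi_\ell^* ,
\end{equation}
where $\mathcal G$ is a GUE matrix with entries of variance one and the $\xi_\ell$ are standard complex Gaussian vectors, all independent.

\subsubsection{Ergodic decomposition of Hua-Pickrell measures}
Borodin and Olshanski \cite{BO} showed that under the spectral measure of $m^{(s)}$ the $x_\ell$ form a determinantal process, and that $\gamma_2=0$ when $s=0$. Qiu \cite{Q} proved that $\gamma_2=0$ for all $s$ with $\Re s>-\frac12$. For real $s$ he completed the description: almost surely
\begin{equation}\label{qiu}
\rk\omega=\infty,\qquad\gamma_2=0,\qquad\gamma_1=\lim_{n\to\infty}\sum_{|x_\ell|>1/n^2}x_\ell .
\end{equation}
There are parallel results for the Pickrell and inverse Wishart measures \cite{Bu,A1}. Later work treats the random entire function $E_\omega$, its analogue for general $\beta$, and its principal value product \cite{A2,AN}. These works concern the limit object and do not say how far a finite corner constrains it.

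\subsubsection{Finite corners}
Write $\dist_N(m,m')\in[0,1]$ for the total variation distance between the laws of $X_N$ under $m$ and $m'$. Suppose that $m$ is invariant and $\dist_N(m,m^{(s)})$ is small. The three parts of \eqref{qiu} give three questions about the components of $m$. How small can the rank be? How large can $\gamma_2$ be? At finite rank the last part says that $d(\omega)=0$; how large can the defect be?

\subsection{Formulation of the main results}
One function answers all three questions:
\[
\kappa(g,d)=\frac12-\frac g4+\frac{g^2}{24}+\frac{d^2}{2-g},\qquad 0\le g<2,\quad d\in\R .
\]

\subsubsection{The lower bound}
For $n>0$, let $\Omega_n$ be the set of those $\omega$ for which
\[
n\gamma_2<2,\qquad\text{and either}\quad\rk\omega=\infty\quad\text{or}\quad\rk\omega\ge n\,\kappa\big(n\gamma_2,d(\omega)\big).
\]

\begin{thm}\label{lower}
Let $s\in\C$, $\Re s>-\frac12$, let $0<\eps<1$, and put $n=(1-\eps)N\log N$. For every invariant probability measure $m$ on $H$, with spectral measure $\M$,
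\[
\M(\Omega\setminus\Omega_n)\le\dist_N(m,m^{(s)})+O(1/\log N).
\]
The implied constant depends only on $s$ and $\eps$.
\end{thm}

Taking $m=m^{(s)}$ and letting $N\to\infty$ gives back the first two parts of \eqref{qiu}.

\subsubsection{The examples}

\begin{thm}\label{upper}
Let $s\in\C$, $\Re s>-\frac12$, and let $0\le g<2$, $d\in\R$ and $c>\kappa(g,d)$. For large $N$ there are invariant probability measures $m_N$ on $H$, almost all of whose ergodic components satisfy
\[
\rk\omega\le cN\log N,\qquad\gamma_2=\frac g{N\log N},\qquad d(\omega)=d,
\]
such that $\dist_N(m_N,m^{(s)})\to0$.
\end{thm}

Consider a condition on $\omega$ depending on $N$, and sequences of invariant probability measures $m_N$ whose components satisfy it almost surely. Say that the condition \emph{can be hidden} if $\dist_N(m_N,m^{(s)})\to0$ for some such sequence. Say that it \emph{is detected} if $\dist_N(m_N,m^{(s)})\to1$ for all of them. Since $\kappa$ is continuous and has infimum $\frac16$, the two theorems give the following.

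\begin{cor}\label{cor}
Let $s\in\C$, $\Re s>-\frac12$.
\begin{enumerate}
\item The condition $\gamma_2\ge c/(N\log N)$ can be hidden if $c<2$ and is detected if $c>2$.
\item The condition $\rk\omega\le cN\log N$ can be hidden if $c>\frac16$ and is detected if $c<\frac16$.
\item For $0\le g<2$ and $d\in\R$, the three conditions in Theorem \ref{upper}, taken together, can be hidden if $c>\kappa(g,d)$ and are detected if $c<\kappa(g,d)$.
\end{enumerate}
\end{cor}

The case $s=g=d=0$ is a statement about Haar unitary matrices. The distance from their Cayley transform to the nearest law of the form $\sum_{\ell\le K}x_\ell\xi_\ell\xi_\ell^*$, with random weights independent of the $\xi_\ell$, falls from $1$ to $0$ at $K=\frac12N\log N$. Truncating the series in \eqref{qiu} is far less efficient: it needs at least of order $N^2/\log N$ terms (Remark \ref{trunc}). We do not treat the critical values of $c$, or the infinite measures with $\Re s\le-\frac12$.

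\subsubsection{Methods and related work}
To $\omega$ we attach an analytic function $S_\omega$ bounded by $1$ in the upper half-plane. A Hua-Pickrell corner forces $|S_\omega|\le N^{-1+o(1)}$ just above height $1/N$. Closer to the origin, $S_\omega$ must then decay like $e^{inz}$, and $\kappa$ comes from a third-order boundary Schwarz lemma. The examples imitate the extremal functions of that lemma, by gathering the small asymptotic eigenvalues into clusters with spacing of order $1/(N\log N)$. The main difficulty is to obtain total variation convergence without losing a power of $N$, since any such loss would change the constants. We therefore randomize the configuration in a way that keeps the corner determinantal, and compare correlation kernels.

The algebraic input is the determinantal formula for ratios of characteristic polynomials \cite{BDS,BOS,ASW}. Logarithmic factors are familiar from the separation of the Gaussian part of a scalar process from its small jumps \cite{JR}. The role of matching moments in making spectra hard to distinguish is known in spectrum estimation \cite{KV,FOW}. The number $\frac12N\log N$ is also the cutoff time of Porod's random walk by complex reflections \cite{Po}, although we know of no implication between that result and ours.

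\section{The lower bound}

We write $f\lesssim g$ if $f\le Cg$ with $C$ independent of $N$, of $\omega$ and of the running variables. A Herglotz function is an analytic self-map of the upper half-plane, extended to the lower half-plane by reflection.

\subsection{Corners as polynomial ensembles}

\begin{thmstar}[{\cite[Theorem 2.3]{ASW}}]
Let $\lambda_1,\dots,\lambda_n$ have density $\mathrm{const}\cdot\Delta(\lambda)\det[f_j(\lambda_k)]$, where the $f_j$ have finite moments. Put $\mathsf P(z)=\prod(z-\lambda_k)$ and $\Psi(z,\zeta)=\E[\mathsf P(\zeta)/\mathsf P(z)]$. For distinct $z_1,\dots,z_r\notin\R$ and $\zeta_1,\dots,\zeta_r\in\C$,
\begin{equation}\label{fay}
\det\Big[\frac1{z_j-\zeta_k}\Big]\ \E\prod_{j=1}^r\frac{\mathsf P(\zeta_j)}{\mathsf P(z_j)}=\det\Big[\frac{\Psi(z_j,\zeta_k)}{z_j-\zeta_k}\Big].
\end{equation}
\end{thmstar}

By weak approximation, \eqref{fay} also holds for the orthogonal polynomial ensemble of any compactly supported measure with infinite support.

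\begin{defn}
A random $\omega$ of bounded rank, with non-random $\gamma_2$ and $d(\omega)$, is \emph{compatible} if \eqref{fay} holds with $E_\omega$ in place of $\mathsf P$, and with the \emph{ratio function} $\Lambda(u,v)=\E[E_\omega(v)/E_\omega(u)]$ in place of $\Psi$.
\end{defn}

A non-random $\omega$ of finite rank is compatible. Given a function $\Lambda(u,v)$ entire in $v$, expand $\Lambda(u,v)/(u-v)=\sum_jc_j(u)v^j$ for small $v$, and define
\begin{equation}\label{kernel}
\hat f_k(u)=u^Nc_{N-1-k}(u),\quad f_k(x)=\int_{i\R}e^{-ux}\hat f_k(u)\frac{du}{2\pi i},\quad K_\Lambda(x,y)=\sum_{k=0}^{N-1}f_k(x)\frac{y^k}{k!}.
\end{equation}

\begin{lem}\label{corner}
Let $\omega$ be compatible. Suppose that each Taylor coefficient of $\Lambda(u,\cdot)$ is $O(|u|^{-2N})$ as $u\to\pm i\infty$. Then under $\E\eta_\omega$ the eigenvalues of $X_N$ have density $\frac1{N!}\det[K_\Lambda(\lambda_j,\lambda_k)]$.
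\end{lem}

\begin{proof}
Take $r=N$ in \eqref{fay} and let the arguments of the numerators tend to $0$. This shows that the Fourier transform of $X_N$ at $\mathrm{diag}(u_j)$ is
\[
\E\prod_jE_\omega(u_j)^{-1}=\det[\hat f_k(u_j)]\big/\det[u_j^k].
\]
Since $\hat f_k(u)=O(|u|^{-N-1})$, it is integrable on the space of Hermitian matrices. Fourier inversion and the Harish-Chandra--Itzykson--Zuber formula give the eigenvalue density $C_N\det[\lambda_j^k/k!]\det[f_k(\lambda_j)]$, where $C_N$ depends only on $N$. For non-random $\omega$ we have $\hat f_k(u)=u^k+O(u^N)$ at $0$, so the two families are biorthogonal. Hence $C_N=1/N!$.
\end{proof}

For $\Im\zeta>0$ put $T=T(\zeta)=\tr(\zeta-X_N)^{-1}$. Bounds of the following type are classical for orthogonal polynomial ensembles, see \cite{Ha}.

\begin{lem}\label{var}
Under any $\eta_\omega$ we have $\E|T-\E T|^2\le(2\Im\zeta)^{-2}$.
\end{lem}

\begin{proof}
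Every $E_\omega$ is a locally uniform limit of functions $E_{\omega'}$ with $\gamma_2'=0$ and $2N\le\rk\omega'<\infty$, and then $\eta_{\omega'}\to\eta_\omega$ weakly. So it suffices to treat such $\omega'$. By Lemma \ref{corner}, \eqref{fay} applies to the eigenvalues of $X_N$. Take $r=2$, $z_1=\zeta$, $z_2=\bar\zeta$ and let $\zeta_j\to z_j$. The result is
\[
\E|T-\E T|^2=\frac{1-|\Psi(\zeta,\bar\zeta)|^2}{(2\Im\zeta)^2}.\qedhere
\]
\end{proof}

\subsection{A test on the corner}
For $z\notin\R$ put
\[
\varphi_\omega(z)=\gamma_1+\frac{\gamma_2}z+\sum_\ell\frac{x_\ell^2}{z-x_\ell}.
\]

\begin{prop}\label{test}
Let $Z$ be a compact subset of the upper half-plane, and let
\[
\mathcal A_N=\Big\{X:\ \Big|T(\zeta)-\frac N{\zeta+i}\Big|\le\log N\text{ for all }\zeta\in Z\Big\}.
\]
Then $m^{(s)}(\mathcal A_N)=1-O(1/N)$. For large $N$, every $\omega$ with $\eta_\omega(\mathcal A_N)>1/\log N$ satisfies
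\begin{equation}\label{phi}
\Big|\varphi_\omega\Big(\frac{\zeta+i}N\Big)+i\Big|\lesssim\frac{\log N}N,\qquad\zeta\in Z .
\end{equation}
\end{prop}

\begin{proof}
\emph{The First Step: the Hua-Pickrell measure.} For $s=0$, $T(\zeta)$ is a smooth linear statistic of a Haar unitary matrix $U$, with mean $N/(\zeta+i)$. For smooth real $f$ of mean zero, $\E e^{\tr f(U)}$ increases with $N$ to the strong Szeg\H{o} limit $\exp\sum_{k\ge1}k|\hat f(k)|^2$ \cite[Chapters 2 and 6]{Si}. So $T-\E T$ has Gaussian tails, uniformly in $N$ and $\zeta\in Z$. Since $T'(\zeta)=O(N)$, a union bound over a $1/N$-net gives $m^{(0)}(\mathcal A_N^c)\lesssim e^{-c_0\log^2N}$ with $c_0>0$.

The density of the corner of $m^{(s)}$ with respect to that of $m^{(0)}$ is $\prod w_0(\lambda_j)/\mathcal Z_N(s)$. By Hua's integral (see \cite{BO}),
\[
\mathcal Z_N(s)=4^{-aN}\prod_{k=1}^N\frac{\Gamma(k)\Gamma(k+2a)}{|\Gamma(k+s)|^2}\asymp4^{-aN}N^{|s|^2}.
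\]
Choose $p>1$ with $pa>-\frac12$. The $p$-th moment of the density is $\mathcal Z_N(ps)/\mathcal Z_N(s)^p=N^{O(1)}$, and H\"older's inequality gives the first assertion.

\emph{The Second Step: an equation for $T$ under $\eta_\omega$.} Put $u_0=N/(\zeta+i)$. If $\eta_\omega(\mathcal A_N)>1/\log N$, then $|\E T-u_0|<2\log N$ by Lemma \ref{var}. We deduce \eqref{phi} from this strict inequality alone. By the approximation used in Lemma \ref{var}, we may therefore assume that $X$ is given by \eqref{model} with $\gamma_2=0$.

Let $R_\ell$ be the resolvent of $X_N-x_\ell\xi_\ell\xi_\ell^*$ at $\zeta$. Put
\[
T_\ell=\tr R_\ell,\qquad q_\ell=\xi_\ell^*R_\ell\xi_\ell,\qquad\mu_\ell=\min(1,N|x_\ell|),\qquad M=\frac1N\sum_\ell\mu_\ell^2 .
\]
The rank-one resolvent formula gives $T-T_\ell=x_\ell\xi_\ell^*R_\ell^2\xi_\ell/(1-x_\ell q_\ell)$, hence $|T-T_\ell|\le1/\Im\zeta$. It also gives
\begin{equation}\label{sd}
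\zeta T-N-T\varphi_\omega(1/T)=\sum_\ell\Big(\frac1{1-x_\ell q_\ell}-\frac1{1-x_\ell T}\Big).
\end{equation}
Let $\chi\ge0$ be smooth, compactly supported in the lower half-plane, and equal to $1$ near $\{1/(\zeta+i):\zeta\in Z\}$. Put $\chi_1(w)=\chi(w)/w$. We claim that the $\ell$-th term of \eqref{sd}, multiplied by $\chi_1(T/N)$, has expectation $O(\mu_\ell^2/N)$.

Write $x=x_\ell$ and $q=q_\ell$, and condition on $R_\ell$. We may assume $-\Im T_\ell\gtrsim N$, since otherwise the cutoff vanishes. We have
\[
|1-xu|\ge|\Im u|\max(|x|,1/|u|),
\]
so $|x|/|1-xu|\lesssim\mu_\ell/N$ for $u=T$ and $u=T_\ell$. The positive matrix $-\Im R_\ell$ has bounded norm and trace $\gtrsim N$. Thus a positive fraction of its eigenvalues are bounded below, and each fixed moment of $N/|\Im q|$ is bounded for large $N$. Consequently, in each fixed conditional $L^p$ norm,
\[
\Big\|\frac x{1-xq}\Big\|_p\lesssim\frac{\mu_\ell}N,\qquad\|T-T_\ell\|_p\lesssim\mu_\ell,\qquad\|q-T_\ell\|_p\lesssim\sqrt N .
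\]
The $\ell$-th term of \eqref{sd} equals
\[
\frac{x(q-T_\ell)}{(1-xT_\ell)^2}+\frac{x^2(q-T_\ell)^2}{(1-xT_\ell)^2(1-xq)}-\frac{x(T-T_\ell)}{(1-xT)(1-xT_\ell)} .
\]
The last two summands are $O(\mu_\ell^2/N)$ in $L^1$. The first has conditional mean zero and is $O(\mu_\ell/\sqrt N)$ in $L^2$, while $\chi_1(T/N)-\chi_1(T_\ell/N)$ is $O(\mu_\ell/N)$ in $L^2$. This proves the claim. Summing over $\ell$, we get
\begin{equation}\label{sd2}
\Big|\E\Big[\chi(T/N)\Big(\zeta-\frac NT-\varphi_\omega(1/T)\Big)\Big]\Big|\lesssim\frac MN .
\end{equation}

\emph{The Third Step: removing $M$.} When $u/N$ lies in a compact subset of the lower half-plane,
\[
\Big|\frac d{du}\varphi_\omega(1/u)\Big|\lesssim\frac MN,\qquad|\Im\varphi_\omega(1/u)|=|\Im u|\sum_\ell\frac{x_\ell^2}{|1-x_\ell u|^2}\asymp M .
\]
Also $\E|T-u_0|\lesssim\log N$ and $\E\chi(T/N)\ge\frac12$. So \eqref{sd2} gives
\[
|\varphi_\omega(1/u_0)+i|\lesssim(1+M)\frac{\log N}N .
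\]
Since $M\lesssim1+|\varphi_\omega(1/u_0)+i|$, this implies \eqref{phi}.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
In the upper half-plane $\Im\varphi_\omega\le0$, so
\[
S_\omega=\frac{\varphi_\omega+i}{\varphi_\omega-i}\qquad\text{satisfies}\qquad|S_\omega|\le\min(1,|\varphi_\omega+i|).
\]
Apply Proposition \ref{test} with $Z=\{y+i\sigma:|y|\le\pi/(2\sigma)\}$, where $\sigma>0$ is small. It suffices to show that, for large $N$, \eqref{phi} implies $\omega\in\Omega_n$. Indeed, then $m(\mathcal A_N)\le\M(\Omega_n)+1/\log N$, whereas $m^{(s)}(\mathcal A_N)=1-O(1/N)$.

Assume \eqref{phi}. The maximum principle in the rectangle $|y|<\pi/(2\sigma)$, $0<r<1+\sigma$ gives
\[
\log\Big|S_\omega\Big(\frac{y+ir}N\Big)\Big|\le-(1-\sigma)\log N\cdot\frac{\cos(\sigma y)\sinh(\sigma r)}{\sinh(\sigma+\sigma^2)} .
\]
Put $n'=(1-\eps/2)N\log N$. If $\sigma$ is small enough in terms of $\eps$, it follows that
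\begin{equation}\label{schur}
|S_\omega(z)|\le e^{-n'\Im z}\qquad\text{for }|z|<1/N,\ \Im z>0 .
\end{equation}
We now use $1-|S_\omega|^2=-4\Im\varphi_\omega/|\varphi_\omega-i|^2$ at $z=ir$, $r\downarrow0$. If $\gamma_2>0$, then $\varphi_\omega(ir)\sim\gamma_2/(ir)$, so $1-|S_\omega(ir)|^2\sim4r/\gamma_2$. By \eqref{schur}, $n'\gamma_2\le2$. This settles the case of infinite rank.

Suppose that $K=\rk\omega<\infty$ and write $d=d(\omega)$. Then
\[
\varphi_\omega(z)=\gamma_2/z+d-Kz+O(z^2).
\]
If $\gamma_2=0$, then $1-|S_\omega(ir)|^2=4Kr/(1+d^2)+O(r^2)$. Hence $K\ge n'(1+d^2)/2=n'\kappa(0,d)$, as required.

Finally let $\gamma_2=1/p>0$. By \eqref{schur}, the non-constant function
\[
\tau(z)=i\,\frac{1-S_\omega(z)e^{-in'z}}{1+S_\omega(z)e^{-in'z}}=\tan\Big(\arctan\frac1{\varphi_\omega(z)}-\frac{n'z}2\Big)=\tau_1z+\tau_2z^2+\tau_3z^3+\cdots
\]
maps the half-disc into the upper half-plane. Its coefficients are real, and
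\begin{equation}\label{tau}
\tau_1=p-\frac{n'}2,\qquad\tau_2=-dp^2,\qquad\tau_3=Kp^2+d^2p^3-\frac{p^3-\tau_1^3}3 .
\end{equation}
The map $w=z/(1+N^2z^2)$ takes the half-disc conformally onto the upper half-plane, and $z=w+N^2w^3+\cdots$. As a function of $w$, $\tau$ is a Herglotz function that is analytic at $0$ and vanishes there. It therefore equals $\int w(1-tw)^{-1}\varrho(dt)$ for a non-zero positive measure $\varrho$ of compact support. Thus $\tau_1>0$, and the Cauchy-Schwarz inequality gives $\tau_1(\tau_3+N^2\tau_1)\ge\tau_2^2$. By \eqref{tau} and $\tau_1\le p$, this yields
\[
K+N^2\gamma_2\ge\frac{p^3-\tau_1^3}{3p^2}+d^2\Big(\frac{p^2}{\tau_1}-p\Big)=n'\kappa(n'\gamma_2,d).
\]
On $[n,n']$ the function $t\mapsto t\kappa(t\gamma_2,d)$ has derivative at least $\frac12(1-t\gamma_2/2)^2\ge\frac12(1-t/n')^2$. Replacing $n'$ by $n$ therefore lowers the right side by at least a constant times $N\log N$. This exceeds $N^2\gamma_2\lesssim N/\log N$ for large $N$. Hence $\omega\in\Omega_n$.\qed

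\begin{rem}\label{trunc}
Sample $\omega$ from the spectral measure of $m^{(s)}$ and keep only the $K$ points of largest modulus, with $\gamma_2=0$ and any $\gamma_1$. In the determinantal process of \cite{BO} the $k$-th largest modulus is of order $1/k$. The truncation therefore changes $\Im\varphi_\omega(2i/N)$ by an amount of order $\min(1,N/K)$. By Proposition \ref{test}, the resulting mixture can reproduce the corner only if $K\gtrsim N^2/\log N$.
\end{rem}

\section{Construction of the examples}

\subsection{The Hua-Pickrell kernel revisited}
We first write the Hua-Pickrell kernel in the form \eqref{kernel}. For $u\in i\R$ let $C(u)=\int e^{ux}w_1(x)\,dx\big/\int w_1(x)\,dx$. From $((1+x^2)w_1)'=(2b-2ax)w_1$ we get
\begin{equation}\label{odeC}
uC''-2aC'+(u+2b)C=0\qquad(u\ne0).
\end{equation}
So $C$ extends analytically to each half of $\C\setminus\R$. Let $A,B$ be the entire solution of
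\begin{equation}\label{odeAB}
A'=-(1+2b/u)B,\qquad B'=A-2aB/u,\qquad A(0)=1,\quad B(0)=0 .
\end{equation}
Fix $\theta$ with $\max(0,-2a)<\theta<1$, and put
\[
\alpha(v)=(1+|v|)^{-a}e^{|\Im v|},\qquad\beta(u)=(1+|u|)^a(1+|u|^{-\theta})e^{-|\Im u|}.
\]

\begin{lem}\label{coulomb}
\begin{enumerate}
\item $|A|+|B|\lesssim\alpha$, $|C|+|C'|\lesssim\beta$, and $CA-C'B=1$.
\item $F=B/A$ and $h=C'/C$ are Herglotz functions, and $F(ir)\to i$ as $r\to+\infty$.
\item The zeros $t_k$ of $A$ are real and simple. There are constants $c_\pm$ such that the function $\vartheta_0(t)=t+b\log|t|+c_{\operatorname{sgn}t}$ satisfies $\vartheta_0(t_k)=\pi(k+\frac12)+O(1/|t_k|)$, $k\in\Z$.
\end{enumerate}
\end{lem}

\begin{proof}
Both $u^aB$ and $u^{-a}C$ solve the Coulomb wave equation
\[
f''+\big(1+2b/u-a(a+1)/u^2\big)f=0 .
\]
In each closed quadrant it has solutions $u^{\pm ib}e^{\pm iu}(1+O(1/u))$, and these asymptotics may be differentiated \cite[Chapter 7]{Ol}. Being bounded on $i\R$, $C$ corresponds to the decaying solution. The exponents of \eqref{odeC} at $0$ are $0$ and $2a+1$. This gives the bounds in (1). The function $CA-C'B$ has derivative zero and tends to $1$ at $0$.

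For $t>0$, with all functions evaluated at $tu$, the equations give
\[
\frac d{dt}\big[t^{2a}\Im(B\bar A)\big]=t^{2a}(|A|^2+|B|^2)\Im u,\qquad
\frac d{dt}\big[t^{-2a}\Im(C'\bar C)\big]=-t^{-2a}(|C|^2+|C'|^2)\Im u .
\]
Integrating over $(0,1)$ and over $(1,\infty)$ respectively shows that $F$ and $h$ are Herglotz functions. The first identity also shows that $B$ does not decay exponentially along $i\R_+$. Hence $A=B'+2aB/u\sim-iB$ there, which completes (2). It also shows that $A$ has no non-real zeros.

On $\R$, the argument $\vartheta$ of $A+iB$ has positive derivative by (2), and
\[
\vartheta'(t)=1+(b-b\cos2\vartheta-a\sin2\vartheta)/t .
\]
Integrating the oscillating terms by parts gives $\vartheta=\vartheta_0+O(1/|t|)$, and (3) follows.
\end{proof}

Put $x_k=1/t_k$. The theorems of Hadamard and Herglotz give
\begin{equation}\label{rep}
A(u)=e^{-\gamma^0u}\prod_k(1-x_ku)e^{x_ku},\qquad F(u)=\int\frac{u\,\sigma(dx)}{1-xu},
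\end{equation}
where $\gamma^0\in\R$ and $\sigma$ is a finite positive measure on $\{x_k\}\cup\{0\}$. Define
\begin{equation}\label{Lambda}
\Lambda(u,v)=C(u)A(v)-C'(u)B(v)=\frac{A(v)}{A(u)}\cdot\frac{1-h(u)F(v)}{1-h(u)F(u)} .
\end{equation}

\begin{prop}\label{hp}
For this $\Lambda$ we have $K_\Lambda(x,y)=w_N(x)\sum_{j<N}p_j(x)p_j(y)$, where the $p_j$ are the orthonormal polynomials of the weight $w_N$.
\end{prop}

\begin{proof}
Equations \eqref{odeC} and \eqref{odeAB} give
\[
(u\partial_u+v\partial_v+1)\frac{\Lambda(u,v)}{u-v}=C'(u)A(v)+C(u)B(v).
\]
Let $A_j,B_j$ be the Taylor coefficients of $A,B$. The function $\hat g_j=u^{j+1}c_j$ is absolutely continuous on $i\R$ and decays exponentially. By the last display, $\hat g_j'=u^j(A_jC'+B_jC)$. Its inverse transform $g_j$ is therefore continuous and satisfies
\[
xg_j(x)=\mathrm{const}\cdot(-d/dx)^j\big[(A_jx+B_j)w_1(x)\big].
\]
Let $\mathcal P_k$ be the space of polynomials of degree at most $k$. Differentiation maps $w_n\mathcal P_k$ into $w_{n+1}\mathcal P_{k+1}$. Hence $g_j\in w_{j+1}\mathcal P_j$, and
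\[
f_k=(-d/dx)^kg_{N-1-k}\in w_N\mathcal P_{N-1}.
\]
Since $\Lambda(u,u)=1$, we have $\hat f_k(u)=u^k+O(|u|^{N-\theta})$ at $0$. So the polynomials $f_k/w_N$ form the basis of $\mathcal P_{N-1}\subset L^2(w_N)$ dual to the basis $x^k/k!$. This is the assertion.
\end{proof}

\subsection{Random configurations of finite rank}
We shall keep $h$ in \eqref{Lambda} and change $A$ and $F$. The next lemma shows that the result still comes from a probability measure on $\Omega$.

\begin{lem}\label{exist}
Let $\wt x_1,\dots,\wt x_K,d\in\R$ and $\sigma_1,\dots,\sigma_K,\gamma\ge0$. Put
\[
\wt A(u)=e^{-du-\gamma u^2/2}\prod_{j}(1-\wt x_ju),\qquad\wt F(u)=\sum_j\frac{\sigma_ju}{1-\wt x_ju}.
\]
There is a compatible random $\omega$ with $\rk\omega\le K$, $\gamma_2=\gamma$ and $d(\omega)=d$, whose ratio function is
\begin{equation}\label{Ltilde}
\wt\Lambda(u,v)=\frac{\wt A(v)}{\wt A(u)}\cdot\frac{1-h(u)\wt F(v)}{1-h(u)\wt F(u)} .
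\end{equation}
\end{lem}

\begin{proof}
The exponential factor only multiplies rows and columns in \eqref{fay}, so we may take $d=\gamma=0$. Suppose first that the $\wt x_j$ are distinct, that the $\sigma_j$ are positive with sum $\Sigma$, and that $h$ is replaced by a function of the form
\[
h(1/z)=h_0+\int\frac{\varrho(dx)}{z-x}.
\]
Here $h_0\in\R$, and $\varrho$ is a finite positive measure with compact infinite support.

Take the $K\times K$ Jacobi matrix whose spectral measure at the last basis vector is $\Sigma^{-1}\sum\sigma_j\delta_{\wt x_j}$. Add $\Sigma h_0$ to its last diagonal entry. Then attach the Jacobi matrix of $\varrho/\varrho(\R)$ through the off-diagonal entry $(\Sigma\varrho(\R))^{1/2}$. Let $\varrho^*$ be the spectral measure of the resulting semi-infinite matrix at the first basis vector. Let $P_k$ be its monic orthogonal polynomials, and $Q_k(z)=\int P_k(x)(z-x)^{-1}\varrho^*(dx)$. With $P(\zeta)=\prod(\zeta-\wt x_j)$, the construction gives
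\[
\Sigma P_{K-1}(\zeta)=P(\zeta)\wt F(1/\zeta),\qquad P_K=P-\Sigma h_0P_{K-1},\qquad\frac{Q_K(z)}{Q_{K-1}(z)}=\Sigma\,\big(h(1/z)-h_0\big).
\]
Let the points of $\omega$ be the $K$-point orthogonal polynomial ensemble of $\varrho^*$. By the formula for a single ratio \cite{BDS}, $\Psi(z,\cdot)$ is proportional to $Q_{K-1}(z)P_K-Q_K(z)P_{K-1}$, that is, to
\[
P(\zeta)\big(1-h(1/z)\wt F(1/\zeta)\big).
\]
It is normalized by $\Psi(z,z)=1$. The substitution $z=1/u$, $\zeta=1/v$ gives \eqref{Ltilde}, and turns \eqref{fay} into compatibility.

General data, including our $h$, are locally uniform limits of these special ones. The denominator in \eqref{Ltilde} does not vanish for $u\notin\R$, so the ratio functions converge. The laws of the points are tight in $\R^K$. Indeed,
\[
|\E E_\omega(ir)^{-1}|\le\E\big(1+r^2\max x_\ell^2\big)^{-1/2},
\]
and the left side converges to $|\wt\Lambda(ir,0)|$, which tends to $1$ as $r\to0$ because $rh(ir)\to0$. The ratios $E_\omega(v)/E_\omega(u)$ are bounded continuous functions of the points. So any weak limit has the required properties.
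\end{proof}

\subsection{Moving the small eigenvalues}
Fix $g,d,c$ as in Theorem \ref{upper}. Put $g'=g/(1-11\eps)$, where $0<\eps<1/20$ is so small that $g'<2$ and
\begin{equation}\label{choice}
\kappa(g',d')<(1-11\eps)c\qquad\text{for all }d'\in[d-\eps,d+\eps].
\end{equation}
Implied constants may now depend on $s,g,d,\eps$. They are uniform in $d'$, which will be chosen below. Put
\[
L=\frac{\log N}{1-11\eps},\qquad\gamma=\frac g{N\log N}=\frac{g'}{NL},\qquad Y=\frac1\eps .
\]
Choose $Y_\pm=Y+O(1/N)$ with $\vartheta_0(\pm N/Y_\pm)\in\pi\Z$, and let $J=[-Y_-,Y_+]$. We shall replace the infinitely many points $x_k$ with $Nx_k\in J$ by finitely many.

\subsubsection{The profile}
For $g=0$ let $\Theta(w)=e^{iw}(d'+i)/(d'-i)$. For $g>0$ let
\[
\Theta(w)=e^{iw}\,\frac{1+i\tau(w)}{1-i\tau(w)},\qquad\tau(w)=\frac{\tau_1^2w}{\tau_1-\tau_2w},\qquad\tau_1=\frac1{g'}-\frac12,\qquad\tau_2=-\frac{d'}{g'^2}.
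\]
The Taylor coefficients of $\tau$ satisfy $\tau_1\tau_3=\tau_2^2$, so this is the extremal case in the proof of Theorem \ref{lower}. In both cases $e^{-iw}\Theta(w)$ is bounded by $1$ in the upper half-plane and has modulus $1$ on $\R$. Put
\[
S(z)=\Theta(Lz)\,e^{-\eps Lz^4},\qquad\Phi=-i\,\frac{1+S}{1-S},\qquad p(y)=-\Im\Phi(y)\quad(y\in J\setminus\{0\}).
\]
The computation \eqref{tau}, or a direct one if $g=0$, shows that for fixed $N$
\begin{equation}\label{Phi}
\Phi(z)=\frac{g'}{Lz}+d'-\kappa(g',d')Lz+O(z^2),\qquad z\to0 .
\end{equation}
In particular $p(y)=O(y^2)$ at $0$. Uniformly in $N$,
\begin{equation}\label{plow}
p(y)\ge\frac{1-|S(y)|}{1+|S(y)|}=\tanh(\eps Ly^4/2)\gtrsim y^4\qquad\text{on }J .
\end{equation}
Define two finite positive measures on $J$:
\[
\nu(dy)=\frac{g'}L\,\delta_0(dy)+\frac{p(y)}\pi\,dy,\qquad\mu(dy)=\frac{(N+by)\,p(y)}{\pi y^2}\,dy .
\]

\begin{lem}\label{profile}
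Let $0<r<1$ be fixed, and let $f$ be analytic and bounded by $1$ on $J+i[-r,r]$. Then, uniformly in $f$,
\begin{equation}\label{quad}
\int f\,d\nu-\frac1\pi\int_Jf\,dy=o(1).
\end{equation}
For $r=1-2\eps$ the error is $O(N^{-1-\eps})$. Moreover,
\begin{equation}\label{mass}
\mu(J)=\kappa(g',d')NL+O(N),\qquad\frac1N\int y\,\mu(dy)=-d'+O(1/N).
\end{equation}
\end{lem}

\begin{proof}
Since $\Re(y+it)^4=(y^2-3t^2)^2-8t^4$, we have
\[
|S(y+it)|\le\exp\big(-(1-8\eps)Lt-\eps L(y^2-3t^2)^2\big),\qquad0\le t\le1 .
\]
Thus $S=o(1)$ on the top and the vertical sides of $J+i[0,r]$. For $r=1-2\eps$ we have $|S|\le e^{-(1-10\eps)L}\le N^{-1-\eps}$ there.

On $J$ we have $p-1=S/(1-S)+\overline{S/(1-S)}$. Move the integral of the first term to those three sides, and that of the second to their reflections. The only possible pole is at $0$, and it occurs when $g>0$. There $S/(1-S)$ has residue $ig'/(2L)$, and the two half-residues cancel the atom of $\nu$. This proves \eqref{quad}.

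Repeat the argument with $f(y)=1/(z-y)$, where $|z|<\frac12$ and $\Im z>0$. The additional residue at $y=z$ contributes $\Phi(z)+i$, and we get
\[
\frac1\pi\int_J\frac{p(y)\,dy}{z-y}=\Phi(z)-\frac{g'}{Lz}+\frac1\pi\log\frac{Y_-+z}{Y_+-z}+e(z),
\]
where $e$ is analytic and $O(1/N)$ in the disc $|z|<\frac12$. Expand at $0$ along $i\R_+$ and use \eqref{Phi}. This gives
\[
\frac1\pi\int_J\frac{p(y)}y\,dy=-d'+O(1/N),\qquad\frac1\pi\int_J\frac{p(y)}{y^2}\,dy=\kappa(g',d')L+O(1).
\]
Together with $\nu(J)=O(1)$, these imply \eqref{mass}.
\end{proof}

\subsubsection{The new points}
We first check that
\begin{equation}\label{pv}
\gamma^0-\sum_{Nx_k\notin J}x_k\to0 .
\end{equation}
By \eqref{rep}, the real part of $-A'(iN)/A(iN)$ is this quantity plus $\sum_k\psi(t_k)$, where
\[
\psi(t)=\frac t{t^2+N^2}-\frac{\mathbf 1_{N/t\in J}}t .
\]
The counting function of the $t_k$ is $t/\pi+O(\log(2+|t|))$, and $\int\psi=O(1/N)$. Summation by parts gives $\sum\psi(t_k)=O(\log N/N)$. On the other hand, $-A'/A=(1+2b/u)F$ tends to $i$ along $i\R_+$. This proves \eqref{pv}.

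The first moment of $\mu$ is continuous in $d'$. By \eqref{mass} and \eqref{pv}, for large $N$ we can choose $d'\in[d-\eps,d+\eps]$ so that
\begin{equation}\label{tune}
\frac1N\int y\,\mu(dy)=\gamma^0-\sum_{Nx_k\notin J}x_k-d .
\end{equation}
Add to $\mu$ an atom at $0$, of mass less than $1$, to make its total mass an integer. Cut the result into consecutive pieces of mass one, and let $y_j$ be their barycentres. By \eqref{plow}, $\mu$ has density $\gtrsim Ny^2$, so each piece has length $O(N^{-1/3})$. By Taylor's formula,
\begin{equation}\label{bary}
\sum_jf(y_j)=\int f\,d\mu+O\big(N^{-1/3}\|f''\|_\infty\big)\qquad\text{for }f\in C^2(J),\ f(0)=0 .
\end{equation}

Let the points $\wt x_j$ be the $x_k$ with $Nx_k\notin J$ together with the $y_j/N$. By \eqref{choice} and \eqref{mass}, there are at most $cN\log N$ of them when $N$ is large. Obtain the weights $\sigma_j$ from the measure $\sigma$ in \eqref{rep} by moving each mass lying in $J/N$ to a nearest point $y_j/N$. These data, with $\gamma$ and $d$, define $\wt A$, $\wt F$, $\wt\Lambda$ and a random $\omega$ by Lemma \ref{exist}. Our example is
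\[
m_N=\E\,\eta_\omega .
\]
Its components have the required rank, Gaussian parameter and defect. It remains to study its corner.

\subsubsection{Comparison of the entire functions}
Put
\[
\mathcal R=\{z:|\Re z|<Y+1,\ |\Im z|<1-\eps\},\qquad\mathcal U=\{u:N/u\notin\mathcal R\}\cup\{0\},
\]
and let $G=\log(\wt A/A)$ and $D=\wt F-F$.

\begin{lem}\label{entire}
\begin{enumerate}
\item On $\mathcal U$ we have $|G|\lesssim N^{-\eps}$ and $|D(u)|\lesssim N^{-\eps}|u/N|^2$. The divided differences of $G$ and $D$ on $\mathcal U$ are $O(N^{-1-\eps})$.
\item For each fixed $r>0$, $G(u)=o(N)$ uniformly in $|\Im(N/u)|\ge r$.
\item For large $N$, $\wt A$ has at least $3N$ zeros in $[-10N,10N]$.
\item $|\wt A(v)|+|\wt A(v)\wt F(v)|\le e^{|\Im v|+o(N)}$ uniformly in $|v|\le2N$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $z=N/u$ and $f_z(y)=\log(1-y/z)+y/z$. By \eqref{tune} the linear terms in $G$ cancel, so
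\[
G(u)=-\frac{\gamma u^2}2+\sum_jf_z(y_j)-\sum_{Nx_k\in J}f_z(Nx_k).
\]
Suppose that $z$ stays at a fixed positive distance from $J$. On the set $N/t\in J$, the first two derivatives of $t\mapsto f_z(N/t)$ are $O(N^2|t|^{-3})$ and $O(N^2t^{-4})$. Lemma \ref{coulomb}(3), the choice of $Y_\pm$ and the midpoint rule in the variable $\vartheta_0$ give
\[
\sum_{Nx_k\in J}f_z(Nx_k)=\frac1\pi\int_J\frac{(N+by)f_z(y)}{y^2}\,dy+O(1/N).
\]
The function $f_z(y)/y^2$ equals $-1/(2z^2)$ at $y=0$, so the atom of $\nu$ accounts for $-\gamma u^2/2$. With \eqref{bary} we obtain
\[
G(u)=\int_J\frac{(N+by)f_z(y)}{y^2}\Big(\nu(dy)-\frac{dy}\pi\Big)+O(N^{-1/3}).
\]
Lemma \ref{profile} now gives (2), and the bound for $G$ in (1).

Next, $\Im F(iN)=O(1)$ implies $N\sigma(J/N)=O(1)$. Since $u/(1-xu)=N/(z-Nx)$, and $Nx$ is moved by $O(N^{-1/3})$, we have $|D(u)|\lesssim N^{-1/3}|z|^{-2}$. Both bounds hold for $u/N$ in a fixed neighbourhood of the compact set $\mathcal U/N$. Cauchy's estimate then bounds the divided differences.

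By \eqref{quad} for polynomials, $\nu$ converges weakly to $dy/\pi$ on $[-Y,Y]$. The number of $y_j$ with $|y_j|\ge\frac1{10}$ is therefore $\frac2\pi(10-\eps+o(1))N$, which gives (3).

Both $\wt A$ and $\wt A\wt F$ are $e^{-dv-\gamma v^2/2}$ times a polynomial with real zeros. So their moduli increase with $|\Im v|$. For $|v|\le3N$ and $|\Im v|\ge rN$ the bound in (4) follows from (2), from $|A|\lesssim\alpha$ and from $|\wt F(v)|\le\sigma(\R)|v|^2/|\Im v|$. Monotonicity extends it to $|\Im v|<rN$ at the cost of a factor $e^{rN}$, and $r$ is arbitrary.
\end{proof}

For $\Im u>0$ put $\mathcal Q(u)=(1+|u|^2)/\Im u$. Since $h$ and $F$ are fixed Herglotz functions, $|h|$, $1/\Im h$ and $|F|$ are $O(\mathcal Q)$. Also $|1-h\wt F|=|h||\wt F-1/h|\ge\Im h/|h|$. Therefore
\begin{equation}\label{btilde}
\wt\beta(u):=\frac{1+|h(u)|}{|\wt A(u)|\,|1-h(u)\wt F(u)|}\lesssim\frac{\mathcal Q(u)^3}{|\wt A(u)|},\qquad\frac1{|A(u)|}=|C-C'F|(u)\lesssim\mathcal Q(u)\beta(u).
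\end{equation}
Together with Lemma \ref{entire}(3), this shows that Lemma \ref{corner} applies to $m_N$.

\subsection{Comparison of the kernels}
Write $\jb x=|x+i|$ and $\mathcal E=K_{\wt\Lambda}-K_\Lambda$.

\begin{prop}\label{diff}
For all $x,y\in\R$ and all large $N$,
\[
|\mathcal E(x,y)|\sqrt{\frac{w_N(y)}{w_N(x)}}\lesssim\frac{N^{-\eps}}{\jb x\jb y}\Big(1+\frac{\jb x}N\Big)^{a+\theta}\Big(1+\frac{\jb y}N\Big)^{-a}.
\]
\end{prop}

We first deduce the theorem from this proposition.

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\mathsf p$ and $\wt{\mathsf p}$ be the eigenvalue densities of $X_N$ under $m^{(s)}$ and $m_N$. By unitary invariance it suffices to show that $\|\wt{\mathsf p}-\mathsf p\|_1\to0$. Let $I=[-N\log N,N\log N]$. Since $\theta<1$ and $a>-\frac12$, Proposition \ref{diff} gives
\[
e_1:=\int_\R|\mathcal E(x,x)|\,dx\to0,\qquad e_2:=\int_I\int_\R\mathcal E(x,y)^2\frac{w_N(y)}{w_N(x)}\,dy\,dx\to0 .
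\]
It also shows that $\mathcal E(\cdot,y)$ has finite moments up to order $N-1$. These vanish, because its Fourier transform is $O(|u|^{N-\theta})$ at $0$. Hence
\[
K_{\wt\Lambda}(x,y)=\sum_{j<N}\phi_j(x)p_j(y),\qquad\int\phi_jp_k=\delta_{jk},
\]
with real $\phi_j$. In particular $K_{\wt\Lambda}(x,x)$ is the first correlation function of $\wt{\mathsf p}$.

It is proved in \cite[Section 3.3]{Q}, for all complex $s$ with $\Re s>-\frac12$, that
\[
\sup_N\int_{|x|>RN}K_\Lambda(x,x)\,dx\to0\qquad\text{as }R\to\infty .
\]
Since $e_1\to0$, both $\mathsf p$ and $\wt{\mathsf p}$ give mass $1-o(1)$ to $I^N$.

In $\wt{\mathsf p}^2/\mathsf p$ the factors $\det[p_j(\lambda_k)]$ cancel. Andr\'eief's identity, and the inequality $\det V\le e^{\tr V-N}$ for positive semidefinite $V$, give
\[
\int_{I^N}\frac{\wt{\mathsf p}^2}{\mathsf p}=\det\Big[\int_I\frac{\phi_j\phi_k}{w_N}\Big]\le\exp\Big(\int_I\int_\R K_{\wt\Lambda}(x,y)^2\frac{w_N(y)}{w_N(x)}\,dy\,dx-N\Big).
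\]
By Proposition \ref{hp} and the reproducing property, the double integral equals
\[
\int_IK_\Lambda(x,x)\,dx+2\int_I\mathcal E(x,x)\,dx+e_2\le N+2e_1+e_2 .
\]
It follows that $\int_{I^N}(\wt{\mathsf p}-\mathsf p)^2/\mathsf p\le e^{2e_1+e_2}-1+o(1)\to0$. The Cauchy-Schwarz inequality finishes the proof.
\end{proof}

For Proposition \ref{diff} we need bounds on
\[
\mathcal D(u,v)=\frac{\wt\Lambda(u,v)-\Lambda(u,v)}{u-v},
\]
which is analytic for $\Im u>0$ and $v\in\C$.

\begin{lem}\label{Dbound}
Let $\Im u>0$. If $u,v\in\mathcal U$, then
\begin{equation}\label{fine}
|\mathcal D(u,v)|\lesssim N^{-1-\eps}\Big(1+\frac{|u|^2}{N\Im u}\Big)\beta(u)\alpha(v).
\end{equation}
If $|v|\le N$, then
\begin{equation}\label{crude}
|\mathcal D(u,v)|\le e^{o(N)}\big(\beta(u)+\wt\beta(u)\big)\alpha(v).
\end{equation}
Moreover, $\wt\beta\lesssim\beta$ on $\mathcal U$.
\end{lem}

\begin{proof}
On $\mathcal U$ put $V=1-C'AD$. By Lemma \ref{entire}(1), $V=1+o(1)$. Since $\wt A(1-h\wt F)=e^GV/C$, we have $\wt\beta\lesssim\beta$ there. For $u,v\in\mathcal U$,
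\[
\wt\Lambda=e^{G(v)-G(u)}\Lambda_1,\qquad\Lambda_1(u,v)=\frac{\Lambda(u,v)-C'(u)A(v)D(v)}{V(u)} .
\]
As $|\Lambda_1|\lesssim\beta(u)\alpha(v)$, the quotient $(\wt\Lambda-\Lambda_1)/(u-v)$ satisfies \eqref{fine}. Next, $CA-C'B=1$ gives
\[
V(u)\,\frac{\Lambda_1-\Lambda}{u-v}=C'(u)A(v)\frac{D(u)-D(v)}{u-v}+C'(u)^2D(u)\,k(u,v),
\]
where $k(u,v)=(B(u)A(v)-A(u)B(v))/(u-v)$. The first term satisfies \eqref{fine}.

For the second, suppose first that $|u|\le1$. Then $|k(u,v)|\lesssim\alpha(v)$ by the maximum principle, and $|C'(u)D(u)|\lesssim N^{-2}$. If $|u|\ge1$, it suffices to know that
\[
|k(u,v)|\lesssim\alpha(u)\alpha(v)/\Im u,
\]
because $\alpha(u)\beta(u)\lesssim1$. This bound is clear when $|u-v|\ge\frac12\Im u$. Otherwise $\Im v\ge\frac12\Im u$, and it follows from the Schwarz-Pick inequality
\[
\Big|\frac{F(u)-F(v)}{u-v}\Big|^2\le\frac{\Im F(u)\,\Im F(v)}{\Im u\,\Im v}
\]
and from $|A|^2|F|\lesssim\alpha^2$. This proves \eqref{fine}.

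Finally, the maximum principle gives $|\mathcal D(u,v)|\le\max_{|v'-v|\le2}|(\wt\Lambda-\Lambda)(u,v')|$. So \eqref{crude} follows from Lemma \ref{entire}(4).
\end{proof}

\begin{proof}[Proof of Proposition \ref{diff}]
By \eqref{kernel},
\begin{equation}\label{double}
\mathcal E(x,y)=\frac1{(2\pi i)^2}\int_{i\R}du\oint dv\ e^{vy-ux}\Big(\frac uv\Big)^N\mathcal D(u,v),
\end{equation}
where $v$ runs over any circle around $0$. The two halves of $i\R$ give conjugate contributions, so we consider the upper one. Put
\[
I_1=\frac{N!}{\jb x^{N+1}}\Big(1+\frac N{\jb x}\Big)^a\Big(1+\frac{\jb x}N\Big)^\theta,\qquad I_2=\frac{\jb y^{N-1}}{(N-1)!}\Big(1+\frac N{\jb y}\Big)^{-a}.
\]
Since $w_N(x)\asymp\jb x^{-2N-2a}$, we must show that $|\mathcal E(x,y)|\lesssim N^{-1-\eps}I_1I_2$. Below, $c_0$ denotes positive constants independent of $N,x,y$.

\emph{The First Step: the $v$-contour.} Take $v=Ne^{it}/\jb y$, $|t|\le\pi$, and let $t_y=\arg(y+i)$. Then $y\Re v+|\Im v|=N\cos(|t|-t_y)$. By Stirling's formula,
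\[
\oint|e^{vy}v^{-N}|\,\alpha(v)\,|dv|\lesssim I_2 .
\]
At $t=\pm t_y$ we have $N/v=y\mp i$, which is at distance at least $\eps$ from $\mathcal R$. If $v\notin\mathcal U$, then $\jb y\le Y+2$, and hence $\big||t|-t_y\big|\ge\eps/(Y+2)$. So the part of the circle outside $\mathcal U$ contributes $O(e^{-c_0N}I_2)$.

\emph{The Second Step: the $u$-contour.} Replace $i\R_+$ by the segment
\[
u=\frac\rho{x-i},\qquad0\le\rho\le\rho_1:=10N\jb x^{1/2},
\]
followed by the vertical half-line from its endpoint $u_1$. The deformation is justified by \eqref{crude}, \eqref{btilde} and Lemma \ref{entire}(3). On the segment, $x\Re u+\Im u=\rho=|u|^2/\Im u$. The Gamma integral gives
\begin{equation}\label{gam}
\int_{\rm segment}|e^{-ux}u^N|\Big(1+\frac\rho N\Big)\beta(u)\,|du|\lesssim I_1 .
\end{equation}
On the segment we also have $|N/u|\ge\jb x^{1/2}/10$ and $|\Im(N/u)|=N/\rho$. At a point of it outside $\mathcal U$, therefore,
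\[
\jb x\le100(Y+2)^2,\qquad\rho>\frac N{1-\eps},\qquad|\Im(N/u)|\ge\frac1{100(Y+2)} .
\]
By Lemma \ref{entire}(1) and (2), $G=o(N)$ on the whole segment. By \eqref{btilde}, $\wt\beta\le e^{o(N)}\beta$ on its part outside $\mathcal U$. That part lies in the tail $\rho>N/(1-\eps)$ of the Gamma integral. Hence the integral of $|e^{-ux}u^N|(\beta+\wt\beta)$ over it is $O(e^{-c_0N}I_1)$.

On the half-line $u=u_1+it$, $t\ge0$, the factor $|e^{-ux}|$ is constant, and the modulus of each factor of $\wt A$ is non-decreasing in $t$. Since $|u_1|\le10N$, Lemma \ref{entire}(3) gives
\[
|\wt A(u_1+it)|\ge|\wt A(u_1)|\max\big(1,t/(20N)\big)^{3N}.
\]
Use \eqref{btilde} and $G(u_1)=o(N)$. We find
\[
\int_{\text{half-line}}|e^{-ux}u^N|(\beta+\wt\beta)\,|du|\le e^{o(N)}\jb x^{O(1)}(30N)^Ne^{-\rho_1}\lesssim e^{-N}I_1 .
\]
The last inequality holds because $\log(30e\jb x)\le6\jb x^{1/2}$.

\emph{The Third Step: conclusion.} Where $u$ lies on the segment and $u,v\in\mathcal U$, use \eqref{fine} and \eqref{gam}. This part of \eqref{double} is $O(N^{-1-\eps}I_1I_2)$. Everywhere else use \eqref{crude}, recalling that $\wt\beta\lesssim\beta$ on $\mathcal U$. At least one of the two integrals then gains a factor $e^{-c_0N}$, so the remaining part is at most $e^{-c_0N+o(N)}I_1I_2$.
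\end{proof}

\begin{thebibliography}{99}

\bibitem{ASW} G. Akemann, E. Strahov and T. R. W\"urfel, \emph{Averages of products and ratios of characteristic polynomials in polynomial ensembles}, Ann. Henri Poincar\'e 21 (2020); arXiv:2003.08128.

\bibitem{A1} T. Assiotis, \emph{Ergodic decomposition for inverse Wishart measures on infinite positive-definite matrices}, arXiv:1901.03117.

\bibitem{A2} T. Assiotis, \emph{Random entire functions from random polynomials with real zeros}, arXiv:2202.03362.

\bibitem{AN} T. Assiotis and J. Najnudel, \emph{Moments of C$\beta$E field partition function, $\mathsf{Sine}_\beta$ correlations and stochastic zeta}, arXiv:2602.08739.

\bibitem{BDS} J. Baik, P. Deift and E. Strahov, \emph{Products and ratios of characteristic polynomials of random Hermitian matrices}, J. Math. Phys. 44 (2003), 3657--3670.

\bibitem{BO} A. Borodin and G. Olshanski, \emph{Infinite random matrices and ergodic measures}, Comm. Math. Phys. 223 (2001), 87--123.

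\bibitem{BOS} A. Borodin, G. Olshanski and E. Strahov, \emph{Giambelli compatible point processes}, Adv. in Appl. Math. 37 (2006), 209--248.

\bibitem{Bu} A. I. Bufetov, \emph{Infinite determinantal measures and the ergodic decomposition of infinite Pickrell measures}, arXiv:1312.3161.

\bibitem{FOW} M. Fanizza, R. O'Donnell and C. Wadhwa, \emph{Spectrum estimation is almost as hard as tomography}, arXiv:2607.29680.

\bibitem{Ha} A. Hardy, \emph{Polynomial ensembles and recurrence coefficients}, arXiv:1709.01287.

\bibitem{JR} J. Jacod and M. Reiss, \emph{A remark on the rates of convergence for integrated volatility estimation in the presence of jumps}, Ann. Statist. 42 (2014), 1131--1144.

\bibitem{KV} W. Kong and G. Valiant, \emph{Spectrum estimation from samples}, Ann. Statist. 45 (2017); arXiv:1602.00061.

\bibitem{OV} G. Olshanski and A. Vershik, \emph{Ergodic unitarily invariant measures on the space of infinite Hermitian matrices}, Amer. Math. Soc. Transl. Ser. 2, 175 (1996), 137--175.

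\bibitem{Ol} F. W. J. Olver, \emph{Asymptotics and special functions}, Academic Press, 1974.

\bibitem{Pi} D. Pickrell, \emph{Mackey analysis of infinite classical motion groups}, Pacific J. Math. 150 (1991), 139--166.

\bibitem{Po} U. Porod, \emph{The cut-off phenomenon for random reflections II: complex and quaternionic cases}, Probab. Theory Related Fields 104 (1996), 181--209.

\bibitem{Q} Y. Qiu, \emph{Infinite random matrices and ergodic decomposition of finite or infinite Hua-Pickrell measures}, arXiv:1410.1167; published in Adv. Math. 308 (2017). Section numbers refer to the arXiv version.

\bibitem{Si} B. Simon, \emph{Orthogonal polynomials on the unit circle, Part 1}, American Mathematical Society, 2005.

\end{thebibliography}

\end{document}
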